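\documentclass[preprint,11pt]{elsarticle}
\usepackage{amsmath,amssymb,amsthm}
\allowdisplaybreaks
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{remark}{Remark}[section]
\newtheorem{example}{Example}[section]
\newcommand{\IR}{\mathbb{R}}
\newcommand{\IG}{\mathbb{G}}
\newcommand{\IE}{\mathbb{E}}
\newcommand{\IP}{\mathbb{P}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\tH}{\widetilde H}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}
\begin{frontmatter}

\title{Sharp worst-case rates of splitting and penalization for Riesz space
fractional diffusion equations with unequal orders in planar convex domains}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
In this paper, we compare two ways of treating a convex domain in
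two-dimensional Riesz space fractional diffusion with orders
$1<\alpha_1\le\alpha_2<2$, without assuming that the solution is smooth. In the
$L^2$ operator norm, the error of the implicit Euler alternating direction (ADI)
method after $n$ steps is at most $Cn^{-1/\alpha_1}$, and the error of volume
penalization with parameter $\eta$ at time $t$ is at most
$C(\eta/t)^{1/\alpha_2}$. The constant depends only on the two orders. The
bounds hold for exact space derivatives and for shifted Gr\"unwald differences,
the reference solution using the same space operator. With exact derivatives,
the exponent $1/\alpha_2$ is attained on every bounded convex domain whose
closure lies inside the penalization rectangle. If $\alpha_1<\alpha_2$, the rate
$n^{-1/\alpha_1}$ is optimal in the class of convex domains. On an ellipse with
orders $1.4$ and $1.7$, the temporal order of the ADI method with exact
derivatives is at most $100/119$, even for the first eigenfunction.
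\end{abstract}

\end{frontmatter}

\section{Introduction}\label{sec:int}

Let $\Omega\subset\IR^2$ be open and convex. We are concerned with the Riesz
space fractional diffusion equation (RSFDE)
\begin{align}
&\frac{\partial u}{\partial t}
 =k_x\frac{\partial^{\alpha_1}u}{\partial|x|^{\alpha_1}}
 +k_y\frac{\partial^{\alpha_2}u}{\partial|y|^{\alpha_2}}+f(u,x,y,t),
 &&(x,y,t)\in\Omega\times(0,T],\label{model}\\
&u(x,y,0)=u_0(x,y), &&(x,y)\in\Omega,\\
&u(x,y,t)=0, &&(x,y)\notin\Omega,\label{boundary}
\end{align}
where $k_x,k_y>0$, and the axes are labelled so that
$1<\alpha_1\le\alpha_2<2$. Each Riesz derivative is built from the two
Riemann--Liouville derivatives along a chord of $\Omega$. In view of
\eqref{boundary}, the Riesz derivatives are the Fourier multipliers
$-|\xi|^{\alpha_1}$ and $-|\zeta|^{\alpha_2}$.

Equations of this type describe anomalous diffusion whose character depends on
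the direction. Their discretization gives dense matrices, and the alternating
direction implicit (ADI) method is a standard means of reducing the cost; see
\cite{MST,LNS} for rectangles. In 2018, Chen et al.\ \cite{CLTA} applied an ADI
method to \eqref{model}--\eqref{boundary} in convex domains. A second approach
is volume penalization \cite{ABF}, which Jia and Wang \cite{JW} brought to
fractional equations. It embeds $\Omega$ in a rectangle and adds an absorption
term of size $1/\eta$ outside $\Omega$. Huang and Sun \cite{HS} designed a sine
transform preconditioner for the penalized system and tested it against the ADI
method on an ellipse with $(\alpha_1,\alpha_2)=(1.4,1.7)$. For $k_x=k_y=1$, both
methods behaved as first order ones, and the ADI error was almost twice as large.

However, that test uses a manufactured solution which vanishes to second order
on $\partial\Omega$, whereas solutions of RSFDEs typically vanish like a
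fractional power of the distance. The analysis in \cite{HS} also assumes a smooth
penalized solution, and it does not estimate the error caused by the penalty. It
is therefore natural to ask whether the two methods differ only by a constant
factor for general solutions, or whether their orders differ.

The general theory that we know of does not decide this. Let $A$ and $B$ be the
two directional operators. Product formulas converge strongly \cite{Kato}, and
they have first order in norm if $A+B$ is self-adjoint on $D(A)\cap D(B)$
\cite{ITTZ}. We shall see that this hypothesis can fail on an ellipse. The
fractional rates of \cite{INZ} require one form domain to contain the other,
which is false for derivatives in different directions. For penalization, rates
are known for second order operators, with $\eta^{1/2}$ in smooth domains; see
\cite{CF,DKM}.

In this paper, we show that splitting is governed by the smaller order and
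penalization by the larger one. The two errors are at most $Cn^{-1/\alpha_1}$ and
$C(\eta/t)^{1/\alpha_2}$ in the $L^2$ operator norm, with $C$ independent of the
convex domain, the diffusivities and the mesh (Theorem~\ref{thm:upper}). The
exponent $1/\alpha_2$ cannot be raised, and neither can $1/\alpha_1$ when
$\alpha_1<\alpha_2$. Thus the penalized Euler scheme with time step $\tau$ and
$\eta=\tau^{\alpha_2}$ has first order at each fixed positive time on all convex
domains, while for unequal orders the ADI scheme does not. These statements
concern time stepping and penalization. The error of the spatial discretization
is not studied.

The upper bounds start from the translation technique of Savar\'e \cite{Sav},
which Borthagaray and Nochetto \cite{BN} extended to the fractional Laplacian by
means of second differences. We combine it with a comparison of occupation
times, a tool used for large coupling limits in \cite{DKM}, and with an average
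over horizontal windows of random width. Domain enlargement appears for another
fractional scheme in \cite{ADS}, and the passage from resolvents to products
follows the pattern of \cite{ITTZ}. The lower bound for the ADI method comes from
a conflict between the boundary exponents $\alpha_1/2$ and $\alpha_2/2$ near a
vertical tangent. A related mismatch between the operator domains of isotropic
fractional Laplacians of different orders is studied in \cite{Incl}.

The schemes are set up in Section~\ref{sec:fd}, and the upper bounds are proved
in Section~\ref{sec:conv}. Section~\ref{sec:low} gives the lower bounds, which
are applied to concrete domains in Section~\ref{sec:ex}. Section~\ref{sec:end}
closes with the questions left open.

\section{Finite difference schemes}\label{sec:fd}

We treat two settings together and write $\IG=\IG_1\times\IG_2$. In the
\emph{continuous setting}, $\IG_1=\IG_2=\IR$, and the symbols are
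$a(\xi)=k_x|\xi|^{\alpha_1}$ and $b(\zeta)=k_y|\zeta|^{\alpha_2}$. In the
\emph{discrete setting}, $\IG_1=h_x\mathbb Z$ and $\IG_2=h_y\mathbb Z$. A plane
set is then identified with its grid points, each of mass $h_xh_y$, and the
frequencies satisfy $|\xi|\le\pi/h_x$, $|\zeta|\le\pi/h_y$. The shifted
Gr\"unwald formula used in \cite{HS} has the symbol
\[
a(\xi)=\frac{k_x}{h_x^{\alpha_1}}\Big(2\sin\frac\theta2\Big)^{\alpha_1}
\frac{\cos(\theta+\alpha_1(\pi-\theta)/2)}{\cos(\alpha_1\pi/2)},
\qquad \theta=h_x|\xi|,
\]
and $b$ is analogous. The angle in the numerator lies in $[\alpha_1\pi/2,\pi]$.
Hence, in both settings,
\begin{equation}\label{symbol}
C^{-1}\le\frac{a(\xi)}{k_x|\xi|^{\alpha_1}}\le C,\qquad
C^{-1}\le\frac{b(\zeta)}{k_y|\zeta|^{\alpha_2}}\le C .
\end{equation}
In Sections~\ref{sec:fd} and \ref{sec:conv}, $C$ depends only on $\alpha_1$ and
$\alpha_2$. We write $\|\cdot\|$ for the $L^2$ norm and its operator norm, and
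$\hat u$ for the unitary Fourier transform. Put $\psi=a+b$.

For an open set $D$, regard $L^2(D)$ as the subspace of $L^2(\IG)$ consisting of
the functions that vanish outside $D$. Let $H_D$ be the self-adjoint operator in
$L^2(D)$ with form $\int\psi|\hat u|^2$, the form domain being the set where this
integral is finite. Resolvents and semigroups are extended by zero to
$L^2(D)^\perp$. Define $A$ and $B$ in $L^2(\Omega)$ in the same way from $a$ and
$b$. Their form sum is $H=H_\Omega$, and the solution for $f=0$ is $e^{-tH}u_0$.
Given an open rectangle $Q\supset\Omega$, possibly unbounded, the penalized
operator in $L^2(Q)$ is
\[
H^\eta=H_Q+\eta^{-1}1_{Q\setminus\Omega}.
\]

Let $\tau>0$ and $t_n=n\tau$, and extend $f$ and $u_0$ by zero. The schemes read
\begin{equation}\label{scheme}
u_W^n=W\big(u_W^{n-1}+\tau f(u_W^{n-1},\cdot,t_{n-1})\big),\qquad u_W^0=u_0,
\end{equation}
where $W$ is one of the contractions
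\[
P=(I+\tau H)^{-1},\qquad S=(I+\tau B)^{-1}(I+\tau A)^{-1},\qquad
M^{-1}=(I+\tau H^\eta)^{-1}.
\]
They give the implicit Euler, ADI and penalized schemes. In the discrete setting
with $Q$ bounded, $M$ is the coefficient matrix of \cite{HS}. We also use
\[
R=(I+\tau A)^{-1},\qquad A_\tau=\tau^{-1}(I-R),\qquad \tH=A_\tau+B .
\]
The spectral theorem shows that, for $u\in D(A^{1/2})$,
\begin{equation}\label{defect}
\Delta_\tau(u):=\|A^{1/2}u\|^2-\ip{A_\tau u}{u}\ge\tau^{-1}\|(I-R)u\|^2 .
\end{equation}

The function $\psi$ is the characteristic exponent of a symmetric L\'evy process
$Z=(X,Y)$ on $\IG$ with independent coordinates. They are stable processes in the
continuous setting. In the discrete setting they are random walks in continuous
time, because the off-diagonal Gr\"unwald weights are positive and all weights
sum to zero. For a starting point $z$, let
$O_D=\int_0^t1_{\IG\setminus D}(z+Z_s)\,ds$. The Feynman--Kac formula for bounded
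potentials and monotone convergence of forms \cite{Simon} give, for almost every
$z$,
\begin{equation}\label{FK}
\begin{split}
e^{-tH_D}g(z)&=\IE\big[1_{\{O_D=0\}}\,g(z+Z_t)\big],\\
e^{-tH^\eta}g(z)&=\IE\big[1_{\{O_Q=0\}}\,e^{-O_\Omega/\eta}g(z+Z_t)\big].
\end{split}
\end{equation}
We use these formulas through the following \emph{domination principle}. If path
weights satisfy $0\le w\le\sum_jw_j$ with $w_j\ge0$, then the norm of
$g\mapsto\int_0^\infty e^{-t}\,\IE[w\,g(\cdot+Z_t)]\,dt$ is at most the sum of
the corresponding norms for the $w_j$. This is seen by replacing $g$ with $|g|$.

Finally, let $\rho$ be the uniform probability measure on $[0,r]\cap\IG_1$ or on
$[-r,r]\cap\IG_1$, where $r>0$. Its characteristic function satisfies
\begin{equation}\label{window}
|\hat\rho(\xi)|\le\min\Big\{1,\frac{\pi}{r|\xi|}\Big\},\qquad
|1-\hat\rho(\xi)|\le\min\{2,r|\xi|\}.
\end{equation}
On a grid the first bound follows from $|\hat\rho|\le1/(N|\sin(h_x\xi/2)|)$,
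where $N\ge r/h_x$ is the number of points. For the symmetric window,
$0\le1-\hat\rho\le\min\{2,r^2\xi^2\}$.

\section{Convergence analysis}\label{sec:conv}

\subsection{Resolvent estimates}

In this subsection $k_x=k_y=1$, and functions are real. Denote
$G_D=(I+H_D)^{-1}$ and $\cE(u)=\int(1+\psi)|\hat u|^2$. Let $U_r$ be the
translation by $re_1$, where $e_1=(1,0)$. We begin with sets that are invariant
under shifts in one direction.

\begin{lemma}\label{lem:shift}
Suppose that $D+re_1\subset D$ for all positive $r\in\IG_1$. If $\|g\|=1$ and
$u=G_Dg$, then
\[
\|u-U_ru\|\le C|r|,\qquad \cE(u-U_ru)\le C|r|,\qquad r\in\IG_1 .
\]
The analogous statements hold for the other three coordinate directions.
\end{lemma}

\begin{proof}
It is enough to take $r>0$. Put $\omega(r)=\|u-U_ru\|$. Since $U_ru$ is an
admissible test function and $\cE$ is translation invariant,
\begin{equation}\label{sav}
\cE(u-U_ru)=2\cE(u)-2\cE(u,U_ru)=2\ip{g}{u-U_ru}\le2\omega(r).
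\end{equation}
By \eqref{symbol}, $|1-e^{ir\xi}|^2\le Cr^{\alpha_1}a(\xi)$, so
$\|(I-U_r)^2u\|^2\le Cr^{\alpha_1}\omega(r)$. Let $\phi(r)=(\omega(r)/r)^{1/2}$.
The identity $2(I-U_r)=(I-U_{2r})+(I-U_r)^2$ gives
\[
\phi(r)^2\le\phi(2r)^2+Cr^{(\alpha_1-1)/2}\phi(r),
\]
and hence $\phi(r)\le\phi(2r)+Cr^{(\alpha_1-1)/2}$. As $\|u\|\le1$, we have
$\phi(r)\le\sqrt2$ for $r\ge1$. For $r<1$ we double $r$ until it reaches $1$. The
resulting geometric sum is bounded because $\alpha_1>1$. Thus $\phi\le C$, and
\eqref{sav} gives the second bound.
\end{proof}

\begin{lemma}\label{lem:wide}
Let $\Omega_r=\Omega+([-r,r]\cap\IG_1)e_1$. Then
$\|G_{\Omega_r}-G_\Omega\|\le Cr$ for all $r\ge0$.
\end{lemma}

\begin{proof}
We may assume $r\in\IG_1$. Put $D^\pm=\Omega\pm([0,\infty)\cap\IG_1)e_1$ and
$D_r^\pm=D^\pm\mp re_1$. By convexity $\Omega=D^+\cap D^-$, and $D_r^\pm$
contains both $D^\pm$ and $\Omega_r$. Therefore
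\[
0\le1_{\{O_{\Omega_r}=0\}}-1_{\{O_\Omega=0\}}
\le\sum_\pm\big(1_{\{O_{D_r^\pm}=0\}}-1_{\{O_{D^\pm}=0\}}\big).
\]
By domination it suffices to bound $G_{D_r^\pm}-G_{D^\pm}$. Since
$G_{D_r^\pm}=U_{\mp r}G_{D^\pm}U_{\pm r}$, its norm is at most
$2\|(I-U_r)G_{D^\pm}\|\le Cr$.
\end{proof}

The next lemma is the main step for the ADI method.

\begin{lemma}\label{lem:yosida}
For all $\tau>0$, $\|(I+\tH)^{-1}-G_\Omega\|\le C\tau^{1/\alpha_1}$.
\end{lemma}

\begin{proof}
We may assume $\tau\le1$. The difference is nonnegative, because $\tH\le H$ as
forms. Let $g\in L^2(\Omega)$, $\|g\|=1$ and $w=(I+\tH)^{-1}g$. We have
\[
\ip{A_\tau w}{w}=\min_{v\in L^2(\Omega)}
\Big\{\int a|\hat v|^2+\frac1\tau\|v-w\|^2\Big\}
\ge\int\frac{a}{1+\tau a}|\hat w|^2,
\]
since the right side is the minimum over $L^2(\IG)$. Consequently,
\begin{equation}\label{y1}
\ip gw\le2\ip gw-\int\Big(1+b+\frac a{1+\tau a}\Big)|\hat w|^2 .
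\end{equation}

Let $\rho_r$ be uniform on $[-r,r]\cap\IG_1$. We choose $r$ at random, with
$\IP(r>s)=(r_0/s)^{\alpha_1}$ for $s\ge r_0=C_0\tau^{1/\alpha_1}$. Put
$v=(r_0|\xi|/2\pi)^{\alpha_1}$. If $v\le1$, then \eqref{window} gives
$|\hat\rho_r|\le1/2$ with probability at least $v$. If $v>1$, it gives
$|\hat\rho_r|^2\le1/(4v)$. In both cases $\IE|\hat\rho_r|^2\le(1+3v/4)^{-1}$.
Write $m=\IE\hat\rho_r$. For $C_0$ large enough, depending only on $\alpha_1$,
we obtain
\begin{equation}\label{random}
\IE|\hat\rho_r|^2\le\frac1{1+2\tau a},\qquad \IE r\le C\tau^{1/\alpha_1},\qquad
0\le1-m\le\frac{C\tau a}{1+\tau a}.
\end{equation}
The second bound uses $\alpha_1>1$. The third uses
$\IE\min\{2,r^2\xi^2\}\le C\min\{1,v\}$, which holds because $\alpha_1<2$.

The horizontal convolution $w_r=\rho_r*w$ lies in $L^2(\Omega_r)$ and has finite
energy. The variational principle and Lemma~\ref{lem:wide} give
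\[
2\ip g{w_r}-\cE(w_r)\le\ip g{G_{\Omega_r}g}\le\ip g{G_\Omega g}+Cr .
\]
Taking expectations and using \eqref{random},
\[
2\int m\,\hat w\,\overline{\hat g}
-\int\Big(1+b+\frac a{1+2\tau a}\Big)|\hat w|^2
\le\ip g{G_\Omega g}+C\tau^{1/\alpha_1}.
\]
Together with \eqref{y1}, this yields
\[
\ip g{w-G_\Omega g}\le C\tau^{1/\alpha_1}
+\int\Big(2(1-m)|\hat g||\hat w|
-\frac{\tau a^2|\hat w|^2}{(1+\tau a)(1+2\tau a)}\Big).
\]
Maximizing over $|\hat w|$ and using \eqref{random}, we see that the integrand is
at most $C\tau|\hat g|^2$. Since $\tau\le\tau^{1/\alpha_1}$, the lemma follows.
\end{proof}

\begin{lemma}\label{lem:pen}
For all $\eta>0$, $\|(I+H^\eta)^{-1}-G_\Omega\|\le C\eta^{1/\alpha_2}$.
\end{lemma}

\begin{proof}
We may assume $\eta\le1$. Let $D_1,\dots,D_4$ be the sums of $\Omega$ with the
four closed quadrants of $\IG$. If $z\notin\Omega$, some linear functional is
smaller on $\Omega$ than at $z$, and it is nonpositive on one quadrant. Hence
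$\Omega=\bigcap_jD_j$, and
\[
0\le1_{\{O_Q=0\}}e^{-O_\Omega/\eta}-1_{\{O_\Omega=0\}}
\le\sum_j\big(e^{-O_{D_j}/\eta}-1_{\{O_{D_j}=0\}}\big).
\]
By domination and symmetry, we may replace $Q$ with $\IG$, and $\Omega$ with a
set $D$ that is mapped into itself by all shifts in the first quadrant.

Let $\|g\|=1$, $u=G_Dg$ and $w=(I+H^\eta)^{-1}g-u$. The functional
$\mathcal L(v)=\ip gv-\cE(u,v)$ vanishes on the functions of finite energy in
$L^2(D)$. The two weak formulations give
\[
\delta:=\ip gw=\cE(w)+\eta^{-1}\|1_{\IG\setminus D}w\|^2=\mathcal L(w),
\]
and it is enough to bound $\delta$. Let $\rho$ be uniform on
$([0,\eta^{1/\alpha_1}]\times[0,\eta^{1/\alpha_2}])\cap\IG$. By \eqref{symbol}
and \eqref{window},
\[
|1-\hat\rho|^2\le C\min\{1,\eta\psi\},\qquad
|\hat\rho|^2\le C(1+\eta\psi)^{-1}.
\]
The function $\rho*(1_Dw)$ lies in $L^2(D)$ and has finite energy, so
\[
\delta=\mathcal L(w-\rho*w)+\mathcal L\big(\rho*(1_{\IG\setminus D}w)\big).
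\]
Apply the Cauchy--Schwarz inequality and cancel $\delta^{1/2}$. This gives
\begin{equation}\label{p1}
\begin{split}
\delta&\le\int\Big(\frac{|1-\hat\rho|^2}{1+\psi}+\eta|\hat\rho|^2\Big)
|\hat g-(1+\psi)\hat u|^2\\
&\le C\eta+C\int\min\{1,\eta\psi\}\,d\mu ,
\end{split}
\end{equation}
where $\mu$ has density $(1+\psi)|\hat u|^2$ and total mass at most $1$.

Average the second bound of Lemma~\ref{lem:shift} over
$r\in[0,2\pi/\Lambda]\cap\IG_1$. By \eqref{window}, the average of
$|1-e^{ir\xi}|^2$ is at least $1$ when $|\xi|\ge\Lambda$. Thus
$\mu\{|\xi|\ge\Lambda\}\le C/\Lambda$, and
\[
\int\min\{1,\eta|\xi|^{\alpha_1}\}\,d\mu
\le C\eta\int_0^{\eta^{-1/\alpha_1}}\Lambda^{\alpha_1-2}\,d\Lambda
\le C\eta^{1/\alpha_1}.
\]
The variable $\zeta$ contributes $C\eta^{1/\alpha_2}$ in the same way. By
\eqref{p1}, $\delta\le C\eta^{1/\alpha_2}$.
\end{proof}

\subsection{Error estimates}

Now let $k_x,k_y$ be arbitrary. Dividing the operators by $\lambda>0$ replaces
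$k_x,k_y,\tau,\eta$ with $k_x/\lambda,k_y/\lambda,\lambda\tau,\lambda\eta$. A
rescaling of the axes restores unit diffusivities and changes only $\Omega$, $Q$
and the mesh sizes. Hence Lemmas~\ref{lem:yosida} and \ref{lem:pen} give
\begin{equation}\label{res}
\begin{split}
\|(\lambda+\tH)^{-1}-(\lambda+H)^{-1}\|
&\le C\lambda^{-1}(\lambda\tau)^{1/\alpha_1},\\
\|(\lambda+H^\eta)^{-1}-(\lambda+H)^{-1}\|
&\le C\lambda^{-1}(\lambda\eta)^{1/\alpha_2}.
\end{split}
\end{equation}
For a nonnegative self-adjoint operator $K$, we shall use
\begin{equation}\label{contour}
e^{-tK}=\frac1{2\pi i}\int_\Gamma e^{tz}(z+K)^{-1}dz,
\end{equation}
where $\Gamma$ is the boundary of $\{|\arg z|<3\pi/4,\ |z|>1/t\}$.

\begin{lemma}\label{lem:prod}
For all $\tau>0$ and $n\ge1$, $\|S^n-e^{-t_n\tH}R\|\le C/n$.
\end{lemma}

\begin{proof}
Put $V=(I+\tau B)^{-1/2}$, $F=VRV$ and $K=(I-F)/\tau$. Then $0\le F\le I$ and
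$S^n=VF^{n-1}VR$. The spectral theorem gives $\|F^{n-1}-e^{-t_nK}\|\le C/n$. It
remains to compare $Ve^{-t_nK}V$ with $e^{-t_n\tH}$.

Let $|\arg z|\le3\pi/4$. Since $K=BV^2+VA_\tau V$, the function
$v=V(z+K)^{-1}Vg$ solves $(z+z\tau B+\tH)v=g$ in the form sense. Testing with $v$
gives
\[
|z|\big(\|v\|^2+\tau\|B^{1/2}v\|^2\big)+\|\tH^{1/2}v\|^2\le C\|g\|\|v\|,
\]
so $\|B^{1/2}v\|\le C|z|^{-1/2}\|g\|$. Likewise
$\|B^{1/2}(\bar z+\tH)^{-1}\|\le C|z|^{-1/2}$. Therefore
\[
v-(z+\tH)^{-1}g=-z\tau\big(B^{1/2}(\bar z+\tH)^{-1}\big)^*B^{1/2}v
\]
has norm at most $C\tau\|g\|$. By \eqref{contour},
$\|Ve^{-t_nK}V-e^{-t_n\tH}\|\le C\tau/t_n$.
\end{proof}

\begin{theorem}\label{thm:upper}
Let $1<\alpha_1\le\alpha_2<2$, and let $\Omega$ be open and convex. In both
settings, for all $\tau,\eta,t>0$ and $n\ge1$,
\begin{align}
\|S^n-e^{-t_nH}\|&\le Cn^{-1/\alpha_1},\label{main1}\\
\|e^{-tH^\eta}-e^{-tH}\|&\le C(\eta/t)^{1/\alpha_2},\label{main2}\\
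\|M^{-n}-e^{-t_nH}\|&\le C\big(n^{-1}+(\eta/t_n)^{1/\alpha_2}\big),\label{main3}
\end{align}
where $C$ depends only on $\alpha_1$ and $\alpha_2$. The bound \eqref{main1}
also holds with the two factors of $S$ interchanged.
\end{theorem}

\begin{proof}
Any two of the resolvents in \eqref{res}, say $R_1$ and $R_2$, satisfy
\[
R_1(z)-R_2(z)=\big(I+(\lambda-z)R_1(z)\big)\big(R_1(\lambda)-R_2(\lambda)\big)
\big(I+(\lambda-z)R_2(z)\big).
\]
With $\lambda=|z|$, this extends \eqref{res} to $\Gamma$. Formula \eqref{contour}
then gives \eqref{main2} and $\|e^{-t_n\tH}-e^{-t_nH}\|\le Cn^{-1/\alpha_1}$. The
scalar bound $|(1+x)^{-n}-e^{-nx}|\le C/n$ for $x\ge0$ gives \eqref{main3}.

Next let $u=(\lambda+H)^{-1}g$. Using $u$ in the variational principle for
$\lambda+\tH$, we find
\[
\Delta_\tau(u)\le\ip g{(\lambda+\tH)^{-1}g}-\ip gu .
\]
By \eqref{defect} and \eqref{res},
$\|(I-R)(\lambda+H)^{-1}\|^2\le C\lambda^{-2}(\lambda\tau)^{1+1/\alpha_1}$. Take
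$\lambda=1/t_n$, so that $\|(\lambda+H)e^{-t_nH}\|\le\lambda$. Then
\[
\|e^{-t_nH}(I-R)\|\le Cn^{-(1+1/\alpha_1)/2}\le Cn^{-1/\alpha_1}.
\]
Now \eqref{main1} follows from Lemma~\ref{lem:prod} and
\[
S^n-e^{-t_nH}=(S^n-e^{-t_n\tH}R)+(e^{-t_n\tH}-e^{-t_nH})R-e^{-t_nH}(I-R).
\]
Taking adjoints interchanges the factors of $S$.
\end{proof}

The estimates carry over to the nonlinear source term.

\begin{corollary}\label{cor:nonlinear}
Let $f$ be globally Lipschitz in $u$ with constant $L$, and let
$\|u_0\|+\sup_{t\le T}\|f(0,\cdot,t)\|\le L_0$. For $0<t_n\le T$, the solutions
of \eqref{scheme} satisfy
\[
\|u_S^n-u_P^n\|\le C'(\tau/t_n)^{1/\alpha_1},\qquad
\|u_{M^{-1}}^n-u_P^n\|\le C'(\eta/t_n)^{1/\alpha_2},
\]
where $C'$ depends only on $\alpha_1,\alpha_2,L,L_0$ and $T$.
\end{corollary}

\begin{proof}
Let $b_n=(\tau/t_n)^{1/\alpha_1}$ if $W=S$, and $b_n=(\eta/t_n)^{1/\alpha_2}$ if
$W=M^{-1}$. Then $\|W^n-P^n\|\le Cb_n$. For $S$ this follows from \eqref{main1}
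and the scalar bound above. For $M^{-1}$ it follows by integrating \eqref{main2}
at $t=\tau s$ against $s^{n-1}e^{-s}ds/(n-1)!$. The norms $\|u_P^n\|$ are bounded
by the discrete Gronwall inequality, and $\tau\sum_{j=1}^nb_j\le CTb_n$. The
discrete Duhamel formula therefore gives
\[
\|u_W^n-u_P^n\|\le C'b_n+L\tau\sum_{j=1}^{n-1}\|u_W^j-u_P^j\|,
\]
and a second use of the Gronwall inequality finishes the proof.
\end{proof}

\section{Lower bounds}\label{sec:low}

In this section we work in the continuous setting with $\Omega$ bounded. After
rescaling the axes, $k_x=k_y=1$. The positive constants $c,C$ may now depend on
$\Omega$ and $T$, but not on $\tau$ or $\eta$. We need the following known facts.

\begin{lemma}\label{lem:known}
{\rm(i) (See \cite[Theorem 4.6]{KMR})} Let $L_t$ be a symmetric real L\'evy
process with exponent $\Psi$. If $\Psi(\xi)$ and $\xi^2/\Psi(\xi)$ are
nondecreasing for $\xi>0$, then
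$\IP(\sup_{s\le t}L_s<d)\le10\,(t\Psi(1/d))^{-1/2}$ for all $t,d>0$.

{\rm(ii) (See \cite{Getoor})} The mean exit time from $(0,\beta)$ of the process
with exponent $|\xi|^\alpha$, $1<\alpha<2$, started at $x$, is
$\Phi(x)=(x(\beta-x))_+^{\alpha/2}/\Gamma(1+\alpha)$.

{\rm(iii) (See \cite{CKS})} The transition density of that process, killed on
leaving a bounded open interval $J$, satisfies
\[
p_J(t,x,x')\ge c\,\operatorname{dist}(x,\partial J)^{\alpha/2}
\operatorname{dist}(x',\partial J)^{\alpha/2}
\]
for $x,x'\in J$ and $1\le t\le2$, with $c=c(\alpha,J)>0$.
\end{lemma}

\subsection{Boundary behaviour of the first eigenfunction}

The resolvent of $H$ is compact and preserves positivity. Let $\lambda_1$ be the
lowest eigenvalue, with eigenfunction $\varphi\ge0$, $\|\varphi\|=1$. Since $Z_t$
has a bounded density, $\varphi$ has a version for which
\begin{equation}\label{eig}
\varphi(z)=e^{\lambda_1t}\,\IE\big[1_{\{O_\Omega=0\}}\varphi(z+Z_t)\big]
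\qquad\text{for all }z\text{ and all }t>0,
\end{equation}
and $\|\varphi\|_\infty$ is bounded in terms of $\lambda_1$ and the orders. On an
open rectangle $J\times J'\subset\Omega$, \eqref{eig} gives
\begin{equation}\label{rect}
\varphi(x,y)\ge\int_{J\times J'}p_J(1,x,x')\,p_{J'}(1,y,y')\,
\varphi(x',y')\,dx'dy',
\end{equation}
where the kernels have orders $\alpha_1$ and $\alpha_2$. By
Lemma~\ref{lem:known}(iii) and a chain of overlapping rectangles, $\varphi$ has a
positive lower bound on each compact subset of $\Omega$.

\begin{lemma}\label{lem:above}
If $z\in\Omega$ is at vertical distance $d$ from a nonvertical supporting line of
$\Omega$, then $\varphi(z)\le Cd^{\alpha_2/2}$, with $C$ independent of the line.
\end{lemma}

\begin{proof}
Let the line have slope $m$, and take $t=1$ in \eqref{eig}. Paths are right
continuous, so on $\{O_\Omega=0\}$ the path almost surely stays in
$\overline\Omega$. For the appropriate sign, the supremum of $\pm(Y-mX)$ is then
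at most $d$. This process has exponent
$|\xi|^{\alpha_2}+|m\xi|^{\alpha_1}\ge|\xi|^{\alpha_2}$. Apply
Lemma~\ref{lem:known}(i) at level $2d$.
\end{proof}

For the ADI method we look at a smooth piece of the left boundary.

\medskip
\noindent\textbf{Assumption (G).} There are $0<\beta<1$, $\kappa\ge0$ and
$\gamma\in C^2[-2\beta,2\beta]$ with $|\gamma''|\le\kappa$, such that
$(\gamma(y),y)\in\partial\Omega$ and $(\gamma(y)+d,y)\in\Omega$ whenever
$|y|\le2\beta$ and $0<d\le3\beta$.
\medskip

Denote
\[
\sigma=\frac1{\alpha_1}-\frac1{\alpha_2},\qquad \ell=\tau^{1/\alpha_1}.
\]
The next lemma is an estimate for crossing a moving boundary. Problems of this
kind are classical (see, e.g., \cite{WD}), but we need a version that is uniform
in the slope.

\begin{lemma}\label{lem:below}
Let $\alpha_1<\alpha_2$ and assume {\rm(G)}. There is $\varepsilon>0$, depending
only on the orders, $\beta$ and $\kappa$, such that for all small $\tau$,
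\[
\varphi(\gamma(y)+d,y)\ge c\sqrt\tau\qquad\text{if}\quad
|y|\le\beta,\quad|\gamma'(y)|\le\varepsilon\tau^\sigma,\quad\ell\le d\le2\ell .
\]
\end{lemma}

\begin{proof}
Write $\alpha=\alpha_1$. We shall choose $\theta\in(0,\beta)$ first, and then
$s_*\le\theta^2$ and $\varepsilon$. Put $s_0=0$ and $s_k=2^k\tau$ for
$1\le k\le N$, where $s_*/2<s_N\le s_*$.

\emph{Step 1: the vertical motion.} Fix $p\in(\alpha_2/\alpha_1,\alpha_2)$. Let
$Y_t^*=\sup_{s\le t}|Y_s|$ and
\[
g_k=\varepsilon\tau^\sigma Y_{s_k}^*+\kappa\,(Y_{s_k}^*)^p,\qquad 0\le k\le N .
\]
Doob's inequality gives $\IE(Y_1^*)^p<\infty$. By scaling,
\[
\IE\sum_{k=1}^Ng_ks_k^{-1/\alpha}
\le C\big(\varepsilon+s_*^{\,p/\alpha_2-1/\alpha_1}\big).
\]
Given $\theta$, we can therefore choose $\varepsilon$ and $s_*$ so that, with
probability at least $1/2$,
\begin{equation}\label{good}
Y_{s_N}^*\le\beta,\qquad\sum_{k=1}^Ng_ks_k^{-1/\alpha}\le\theta .
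\end{equation}
Fix such a path of $Y$. Then $0=g_0\le g_1\le\dots\le g_N\le\beta$. Since $p<2$
and $\beta<1$, Taylor's formula gives
\begin{equation}\label{taylor}
|\gamma(y+Y_t)-\gamma(y)|\le g_k\qquad\text{for }t\le s_k .
\end{equation}

\emph{Step 2: the horizontal motion.} In this step probabilities refer to $X$.
Let $\cA_0$ be the sure event, and put
\[
\cA_k=\{0<d+X_t-g_j<\beta\ \text{ for all }t\in[s_{j-1},s_j],\ 1\le j\le k\}.
\]
With $\Phi$ from Lemma~\ref{lem:known}(ii), let $W_k=d+X_{s_k}-g_k$ and
$m_k=\IE[\Phi(W_k);\cA_k]$. If $\varsigma$ is the exit time of $x+X$ from
$(0,\beta)$, the Markov property gives
\[
\IE[\Phi(x+X_t);\varsigma>t]=\IE(\varsigma-t)_+\ge\Phi(x)-t,\qquad x\in\IR .
\]
Moreover, $\Phi(x)-\Phi(x-g)\le Cgx^{\alpha/2-1}$ for $0<x<\beta$ and $g\ge0$.
Restarting at time $s_{k-1}$ from $W_{k-1}-(g_k-g_{k-1})$, we obtain
\begin{equation}\label{loss}
m_{k-1}-m_k\le Cg_k\,\IE\big[W_{k-1}^{\alpha/2-1};\cA_{k-1}\big]
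+s_k\,\IP(\cA_{k-1}).
\end{equation}

For $k\ge2$, the event $\cA_{k-1}$ implies that $X_t>-d$ for $t\le s_{k-1}/2$. By
Lemma~\ref{lem:known}(i), the latter event has probability at most
$Cd^{\alpha/2}s_k^{-1/2}$. The density of $X_t$ is at most $Ct^{-1/\alpha}$, so
$\sup_x\IE|x+X_t|^{\alpha/2-1}\le Ct^{1/2-1/\alpha}$. Conditioning at time
$s_{k-1}/2$ yields
\[
\IP(\cA_{k-1})\le Cd^{\alpha/2}s_k^{-1/2},\qquad
\IE\big[W_{k-1}^{\alpha/2-1};\cA_{k-1}\big]\le Cd^{\alpha/2}s_k^{-1/\alpha}.
\]
Both bounds also hold for $k=1$, because $d^\alpha$ is comparable to $s_1$. The
constants do not depend on $\theta$, $s_*$ or $\varepsilon$. Summing \eqref{loss}
and using \eqref{good},
\[
m_N\ge\Phi(d)-Cd^{\alpha/2}(\theta+s_*^{1/2})\ge\Phi(d)-2C\theta d^{\alpha/2}.
\]
For small $\tau$ we have $d\le\beta/2$. We can thus fix $\theta$ so that
$m_N\ge cd^{\alpha/2}$. On the other hand, for $\delta>0$,
\[
m_N\le C\,\IP(\cA_N,\,W_N\ge\delta)+C\delta^{\alpha/2}d^{\alpha/2}s_*^{-1/2}.
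\]
A small fixed $\delta$ gives
$\IP(\cA_N,\,W_N\ge\delta)\ge cd^{\alpha/2}\ge c\sqrt\tau$.

\emph{Step 3: conclusion.} On this event, \eqref{taylor} shows that
\[
0<\gamma(y)+d+X_t-\gamma(y+Y_t)<3\beta,\qquad 0\le t\le s_N .
\]
Hence the path started at $(\gamma(y)+d,y)$ stays in $\Omega$. At time $s_N$ it
lies in the compact set
\[
\mathcal K=\{(\gamma(y')+d',y'):|y'|\le2\beta,\ \delta\le d'\le3\beta\}
\subset\Omega .
\]
By independence and \eqref{eig},
$\varphi(\gamma(y)+d,y)\ge c\sqrt\tau\,\inf_{\mathcal K}\varphi$.
\end{proof}

\subsection{Order reduction}

Where the slope $|\gamma'|$ is about $\tau^\sigma$, the function $\varphi$
vanishes at least like $d^{\alpha_2/2}$, while one horizontal solve produces
$d^{\alpha_1/2}$. We now turn this discrepancy into an error at the final time.

\begin{theorem}\label{thm:adi}
Let $\alpha_1<\alpha_2$, and let the bounded convex domain $\Omega$ satisfy
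{\rm(G)}. With $\varepsilon$ from Lemma~\ref{lem:below}, put
\[
I_\tau=\{y\in[-\beta,\beta]:
\tfrac12\varepsilon\tau^\sigma\le|\gamma'(y)|\le\varepsilon\tau^\sigma\}.
\]
In the continuous setting, for fixed $T>0$, $\tau=T/n$ and all large $n$,
\begin{equation}\label{lower}
\ip{S^n\varphi-e^{-TH}\varphi}{\varphi}\ge c\,\tau^{1/\alpha_1}|I_\tau|-C\tau .
\end{equation}
\end{theorem}

\begin{proof}
Let $y\in I_\tau$, $0<v<1$ and $z=(\gamma(y)+\ell v,y)$. The vertical distance
from $z$ to the tangent at $(\gamma(y),y)$ is
$\ell v/|\gamma'(y)|\le C\tau^{1/\alpha_2}v$. By Lemma~\ref{lem:above},
\[
\varphi(z)\le C\sqrt\tau\,v^{\alpha_2/2}.
\]
The operator $R$ acts separately on each horizontal chord, where it is given by
the one-dimensional version of \eqref{FK}. We keep only the paths that stay in
$(\gamma(y),\gamma(y)+3\ell)$, and rescale by $\ell$. Lemmas~\ref{lem:below} and
\ref{lem:known}(iii) give, for almost every such $z$,
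\[
R\varphi(z)\ge c\sqrt\tau\int_1^2e^{-t}\int_1^2p_{(0,3)}(t,v,v')\,dv'dt
\ge c\sqrt\tau\,v^{\alpha_1/2}.
\]
Since $\alpha_1<\alpha_2$, there is a fixed $v_0>0$ such that
$R\varphi-\varphi\ge c\sqrt\tau\,v^{\alpha_1/2}$ for $v<v_0$. Integrating and
using \eqref{defect},
\begin{equation}\label{gap}
\Delta_\tau(\varphi)\ge\tau^{-1}\|(I-R)\varphi\|^2
\ge c\,\tau^{1/\alpha_1}|I_\tau| .
\end{equation}

We have $\|\tH^{1/2}\varphi\|^2=\lambda_1-\Delta_\tau(\varphi)$. Jensen's
inequality for the spectral measure gives
\[
\ip{e^{-T\tH}\varphi}{\varphi}
\ge e^{-T\lambda_1}\big(1+T\Delta_\tau(\varphi)\big).
\]
As $0\le A_\tau\le\tH$, the Cauchy--Schwarz inequality also gives
\[
|\ip{e^{-T\tH}(I-R)\varphi}{\varphi}|
=\tau|\ip{A_\tau\varphi}{e^{-T\tH}\varphi}|\le\tau\lambda_1 .
\]
These two bounds, Lemma~\ref{lem:prod} and \eqref{gap} prove \eqref{lower}.
\end{proof}

\begin{remark}\label{rem:const}
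In these proofs $\varepsilon$ and $\delta$ depend only on the orders, $\beta$ and
$\kappa$. The constants in \eqref{lower} and the threshold for $n$ depend on
$\Omega$ only through $\beta$, $\kappa$, an upper bound for $\lambda_1$ and a
lower bound for $\inf_{\mathcal K}\varphi$.
\end{remark}

For penalization, no smoothness of the boundary is needed.

\begin{theorem}\label{thm:pen}
Let $\alpha_1\le\alpha_2$, and let $\Omega$ be a bounded convex domain with
$\overline\Omega\subset Q$. In the continuous setting, for fixed $T>0$ and all
small $\eta$,
\[
\ip{e^{-TH^\eta}\varphi-e^{-TH}\varphi}{\varphi}\ge c\,\eta^{1/\alpha_2}.
\]
\end{theorem}

\begin{proof}
For small $r>0$, the function $\varphi_r(x,y)=(1+r)^{-1/2}\varphi(x,y/(1+r))$ is
a unit vector in $L^2(Q)$, and
\[
\int\psi|\hat\varphi_r|^2
=\|A^{1/2}\varphi\|^2+(1+r)^{-\alpha_2}\|B^{1/2}\varphi\|^2\le\lambda_1-cr .
\]
A point that is stretched out of $\Omega$ lies within vertical distance $Cr$ of
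an endpoint of its vertical chord. Such points fill an area at most $Cr$. A
supporting line at that endpoint is not vertical, so Lemma~\ref{lem:above} gives
$\|1_{Q\setminus\Omega}\varphi_r\|^2\le Cr^{1+\alpha_2}$.

Take $r=c_0\eta^{1/\alpha_2}$ with $c_0$ small and fixed. The form of $H^\eta$ at
$\varphi_r$ is then at most $\lambda_1-cr/2$. Put $E=e^{-TH^\eta}-e^{-TH}$.
Jensen's inequality and $\|e^{-TH}\|=e^{-T\lambda_1}$ give
$\ip{E\varphi_r}{\varphi_r}\ge c'r$. By \eqref{main2}, $\|E\|\le Cr$. Hence
\[
\ip{E\varphi}{\varphi}\ge c'r-2Cr\|\varphi_r-\varphi\|,
\]
and the last norm tends to zero with $r$.
\end{proof}

Since $\varphi$ is bounded, both theorems give lower bounds for the error in
every space $L^p(\Omega)$, $1\le p\le\infty$.

\section{Examples}\label{sec:ex}

In this section we apply Theorem~\ref{thm:adi} to three kinds of domains. The
examples are analytical and concern the continuous setting. In all of them
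$\alpha_1<\alpha_2$, $k_x=k_y=1$, $f=0$, $u_0=\varphi$, and $\tau=T/n$ is small.

\begin{example}\label{ex:ellipse}
Let $\Omega=\{(x/l_1)^2+(y/l_2)^q<1\}$, where $q\ge2$ is even. Near the leftmost
point, $|\gamma'(y)|$ is asymptotic to a positive multiple of $|y|^{q-1}$, so
$|I_\tau|\ge c\tau^{\sigma/(q-1)}$. Therefore
\[
\|S^n\varphi-e^{-TH}\varphi\|\ge c\,\tau^{\varrho}\qquad\text{whenever}\quad
\varrho:=\frac1{\alpha_1}+\frac{\sigma}{q-1}<1 .
\]
For an ellipse, $\varrho=2/\alpha_1-1/\alpha_2$. On the ellipse of \cite{HS},
with $(\alpha_1,\alpha_2)=(1.4,1.7)$, we obtain
\[
c\,\tau^{100/119}\le\|S^n\varphi-e^{-TH}\varphi\|\le C\tau^{5/7}.
\]
By \eqref{main3}, the penalized scheme with $\eta=\tau^{1.7}$ has error $O(\tau)$
for the same problem. The ratio of the two errors is thus unbounded as
$\tau\to0$.
\end{example}

\begin{remark}
If $\varphi\in D(A)$, then $\|(I-R)\varphi\|\le\tau\|A\varphi\|$. This
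contradicts \eqref{gap} when $\varrho<1$. Hence $\varphi\notin D(A)$ in that
case, and $A+B$ is not self-adjoint on $D(A)\cap D(B)$, although the domain is
convex and analytic.
\end{remark}

\begin{example}
Let $\Omega$ be a bounded $C^\infty$ convex domain whose left boundary satisfies
$\gamma'(y)=\operatorname{sgn}(y)e^{-1/|y|}$ near $y=0$. Then
$|I_\tau|\ge c|\log\tau|^{-2}$, and
\[
c\,\tau^{1/\alpha_1}|\log\tau|^{-2}\le\|S^n\varphi-e^{-TH}\varphi\|
\le C\tau^{1/\alpha_1}.
\]
So the exponent $1/\alpha_1$ is already optimal on one smooth domain.
\end{example}

\begin{example}\label{ex:par}
The logarithm disappears if the domain may vary with $n$. Let
\[
\Omega^\nu=\{|y|<1,\ 0<x-\nu y<1\},\qquad \nu=\varepsilon\tau^\sigma .
\]
Assumption (G) holds with $\beta=1/4$ and $\kappa=0$, and $|I_\tau|=1/2$. As
$\nu\to0$, the eigenvalue $\lambda_1$ stays bounded by domain monotonicity, and
so does $\|\varphi\|_\infty$. Since $\|\varphi\|=1$, there is a fixed closed
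rectangle inside $\Omega^0$ which, for all small $\nu$, contains $\mathcal K$ and
carries an integral of $\varphi$ at least $c$. A slightly larger open rectangle
lies in all these $\Omega^\nu$. By \eqref{rect}, $\inf_{\mathcal K}\varphi\ge c$
uniformly. Remark~\ref{rem:const} and Theorem~\ref{thm:upper} now give, for all
large $n$,
\[
c\,n^{-1/\alpha_1}\le\sup_{\Omega\ \text{bounded, convex}}\|S^n-e^{-TH}\|
\le Cn^{-1/\alpha_1}.
\]
\end{example}

Lastly, we return to the difference schemes.

\begin{corollary}
In the discrete setting, no bound of the form \eqref{main2} with a larger
exponent holds with a constant independent of the mesh. If $\alpha_1<\alpha_2$,
the same is true of \eqref{main1}.
\end{corollary}

\begin{proof}
Fix $\tau$, $\eta$ and bounded $\Omega$ and $Q$, and identify grid functions with
piecewise constant functions. As $h_x,h_y\to0$, the discrete forms of $A$, $B$,
$H$ and $H^\eta$ converge to the continuous ones in the sense of Mosco. Indeed,
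weakly convergent functions with uniformly bounded supports have pointwise
convergent Fourier transforms, and the symbols converge pointwise. Fatou's lemma
gives the lower limit inequality. The constraints and the penalty cause no
difficulty, since the indicators of the grid sets converge almost everywhere.
Recovery sequences come from sampling smooth functions with compact support in
$\Omega$ or $Q$. Such functions form a core, as one sees by contracting towards
an interior point and mollifying.

Mosco convergence implies strong convergence of the resolvents and semigroups
\cite{Mosco}. A bound independent of the mesh would therefore pass to the
continuous setting, contradicting Theorem~\ref{thm:pen} or Example~\ref{ex:par}.
\end{proof}

\section{Concluding remarks}\label{sec:end}

We have determined the worst-case $L^2$ rates of the implicit Euler ADI method
and of volume penalization for RSFDEs with $1<\alpha_1<\alpha_2<2$ in planar
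convex domains. They are $n^{-1/\alpha_1}$ and $\eta^{1/\alpha_2}$, and the upper
bounds are uniform in the domain and the mesh. The loss due to penalization can
be removed by decreasing $\eta$, whereas the loss due to splitting is tied to the
time step.

Two questions are not settled here. For $\alpha_1=\alpha_2$, the bound
\eqref{main1} holds, but the boundary exponents agree and we have no matching
lower bound. On a fixed ellipse with unequal orders, our upper and lower bounds
for the ADI error also do not meet.

\begin{thebibliography}{99}

\bibitem{MST} M.M. Meerschaert, H.-P. Scheffler, C. Tadjeran, Finite difference
methods for two-dimensional fractional dispersion equation, J. Comput. Phys. 211
(2006) 249--261.

\bibitem{LNS} X.-L. Lin, M.K. Ng, H.-W. Sun, Crank--Nicolson alternative
direction implicit method for space-fractional diffusion equations with
nonseparable coefficients, SIAM J. Numer. Anal. 57 (2019) 997--1019.

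\bibitem{CLTA} S. Chen, F. Liu, I. Turner, V. Anh, A fast numerical method for
two-dimensional Riesz space fractional diffusion equations on a convex bounded
region, Appl. Numer. Math. 134 (2018) 66--80.

\bibitem{ABF} P. Angot, C.-H. Bruneau, P. Fabrie, A penalization method to take
into account obstacles in incompressible viscous flows, Numer. Math. 81 (1999)
497--520.

\bibitem{JW} J. Jia, H. Wang, A fast finite volume method for conservative
space-fractional diffusion equations in convex domains, J. Comput. Phys. 310
(2016) 63--84.

\bibitem{HS} X. Huang, H.-W. Sun, A preconditioner based on sine transform for
two-dimensional Riesz space fractional diffusion equations in convex domains,
arXiv:2102.11576.

\bibitem{Kato} T. Kato, Trotter's product formula for an arbitrary pair of
self-adjoint contraction semigroups, in: Topics in Functional Analysis, Academic
Press, 1978, pp. 185--195.

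\bibitem{ITTZ} T. Ichinose, Hideo Tamura, Hiroshi Tamura, V.A. Zagrebnov, Note on
the paper ``The norm convergence of the Trotter--Kato product formula with error
bound'' by Ichinose and Tamura, Comm. Math. Phys. 221 (2001) 499--510.

\bibitem{INZ} T. Ichinose, H. Neidhardt, V.A. Zagrebnov, Trotter--Kato product
formula and fractional powers of self-adjoint generators, J. Funct. Anal. 207
(2004) 33--57.

\bibitem{CF} G. Carbou, P. Fabrie, Boundary layer for a penalization method for
viscous incompressible flow, Adv. Differential Equations 8 (2003) 1453--1480.

\bibitem{DKM} M. Demuth, W. Kirsch, I. McGillivray, Schr\"odinger operators:
geometric estimates in terms of the occupation time, Comm. Partial Differential
Equations 20 (1995) 37--57.

\bibitem{Sav} G. Savar\'e, Regularity results for elliptic equations in Lipschitz
domains, J. Funct. Anal. 152 (1998) 176--201.

\bibitem{BN} J.P. Borthagaray, R.H. Nochetto, Besov regularity for the Dirichlet
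integral fractional Laplacian in Lipschitz domains, arXiv:2110.02801.

\bibitem{ADS} H. Antil, P. Dondl, L. Striet, Analysis of a sinc-Galerkin method
for the fractional Laplacian, arXiv:2212.11581.

\bibitem{Incl} A sharp inclusion criterion for the Dirichlet domains of
restricted fractional Laplacians, preprint, arXiv:2612.41045.

\bibitem{Simon} B. Simon, A canonical decomposition for quadratic forms with
applications to monotone convergence theorems, J. Funct. Anal. 28 (1978)
377--385.

\bibitem{KMR} M. Kwa\'snicki, J. Ma{\l}ecki, M. Ryznar, Suprema of L\'evy
processes, Ann. Probab. 41 (2013) 2047--2065.

\bibitem{Getoor} R.K. Getoor, First passage times for symmetric stable processes
in space, Trans. Amer. Math. Soc. 101 (1961) 75--90.

\bibitem{CKS} Z.-Q. Chen, P. Kim, R. Song, Heat kernel estimates for the
Dirichlet fractional Laplacian, J. Eur. Math. Soc. 12 (2010) 1307--1329.

\bibitem{WD} V.I. Wachtel, D.E. Denisov, An exact asymptotics for the moment of
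crossing a curved boundary by an asymptotically stable random walk, Theory
Probab. Appl. 60 (2016) 481--500.

\bibitem{Mosco} U. Mosco, Composite media and asymptotic Dirichlet forms,
J. Funct. Anal. 123 (1994) 368--421.

\end{thebibliography}
\end{document}
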